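# Ordering Task Cascades under a Cache Discount: A Time–Approximation Staircase, Tight under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade sends each document through a sequence of LLM calls until one of them answers confidently. A prompt prefix that has already been sent is billed at $1/\Lambda$ of its price. We ask how this cache discount affects the time needed to find a nearly cheapest order of the tasks. Prompts may share prefixes along an arbitrary trie. We assume that confidence thresholds are fixed, that every order meets the accuracy target, and that prompt lengths are the same for all documents up to scaling.

The answer is a staircase with breakpoints $\rho_1=4$, $\rho_2\approx6.33$, $\rho_3\approx8.54,\dots$. For each fixed $h$, approximation ratio $\rho_h+\varepsilon$ is achievable in time $n^{O(1+((\Lambda-1)/\varepsilon)^{1/h})}$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal up to a constant factor for ratios bounded away from $\rho_{h+1}$. The lower bound requires $(\Lambda-1)/\varepsilon$ to be large when $h=1$, and $\Lambda$ to be large in terms of $\varepsilon$ when $h\ge2$. In particular, at any fixed nonzero discount, every ratio above 4 is achievable in polynomial time, but under Gap-ETH ratio 4 itself is not. The lower bounds use a growing number of document views or models.

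## 1 Introduction

Data systems that apply an LLM to every row of a text column often save money by trying cheap calls first. Shankar, Zeighami, and Parameswaran [1] introduced *task cascades*, in which each stage chooses a model, an operation, and a portion of the document. Their system reorders each document and puts it at the front of the prompt, so that later stages reuse the provider's prefix cache. They report discounts of 50–90% on cached tokens. If $\Lambda$ denotes the price of a new token divided by the price of a cached one, this means $2\le\Lambda\le10$.

**Example 1 (Contract Screening).** An analyst wants to know which license agreements forbid challenging a patent. Some surrogate operations read the preamble and then the intellectual-property clauses. Others read the preamble and then the dispute clauses. The first question about either view pays to load it, and later questions reread it at a discount. Several questions may therefore be worth asking together, although none is worth asking alone.

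A larger discount makes every cascade cheaper, but it also ties the tasks together more closely. *How does the discount affect the difficulty of choosing a good order?*

**Prior Work and Limitations.** The NP-hardness proof in [1] reduces from Min-Sum Set Cover and makes the cost of reading the document identical for all cascades. It therefore does not measure the effect of the cache. The greedy procedure in [1] has no approximation guarantee.

Consider the ordering problem alone, with accuracy satisfied by every order. Without a discount, greedy ordering has ratio 4, and any smaller constant is NP-hard [2, 3]. With a discount, the best guarantees we know are $4\Lambda$, by ignoring the cache, and $O(\log n)$, by treating prefixes as precedence constraints [5].

**A Staircase in the Discount.** Define

$$q_0=1,\qquad q_h=1-e^{-q_{h-1}},\qquad \rho_h=4/q_{h-1}.$$

The sequence $\rho_h$ increases to infinity. In the model of Section 2, under Gap-ETH, the best running time for a fixed ratio grows with $\Lambda$ as follows.

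| Target ratio | Running time as $\Lambda\to\infty$ |
|---|---|
| strictly between $\rho_1=4$ and $\rho_2\approx6.33$ | $n^{\Theta(\Lambda)}$ |
| strictly between $\rho_2$ and $\rho_3\approx8.54$ | $n^{\Theta(\Lambda^{1/2})}$ |
| strictly between $\rho_3$ and $\rho_4\approx10.69$ | $n^{\Theta(\Lambda^{1/3})}$ |
| strictly between $\rho_h$ and $\rho_{h+1}$ | $n^{\Theta(\Lambda^{1/h})}$ |

The trie may have any depth. The steps arise because a nearly most efficient batch needs only $O(\Lambda)$ tasks. Such a batch can be found in $h$ layers by enumerating $O(\Lambda^{1/h})$ tasks at a time. Each extra layer costs a precise amount of approximation, and we show that this loss is unavoidable.

Our contributions, all in the model of Section 2, are:

1. We give a deterministic algorithm with ratio $\rho_h(1+(\Lambda-1)/w^h)$ and running time $n^{O(hw)}$, for all integers $h,w\ge1$.
2. We prove matching lower bounds on the exponent under Gap-ETH. For large $\Lambda$, they also capture its growth as the ratio decreases to a breakpoint.
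3. We show that at any fixed $\Lambda>1$, ratio $4+\varepsilon$ takes time $n^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$, again under Gap-ETH.

Section 2 defines the problem and states the main theorem. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 discusses related work.

## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** We are given documents $D$ with positive weights $\mu(x)$, and a pool of tasks with fixed confidence thresholds. Task $i$ *resolves* the set $S_i\subseteq D$ on which it meets its threshold. One task, the oracle, resolves all of $D$. A cascade is a sequence of distinct tasks whose sets cover $D$. Each document leaves at the first task that resolves it.

**Cost Model.** The prompts form a rooted trie $T$, with a separate branch for each model. Its leaves are the tasks. Each non-root node $v$ is a text segment with uncached price $\ell(v)\ge0$, and the root is free. A call pays $\ell(v)$ for each new node on its path, and $\ell(v)/\Lambda$ for each node already sent for that document.

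The total price $c(A)$ of running a set $A$ of tasks does not depend on their order. If document $x$ passes through the tasks $A_x$ of a cascade $\pi$, then

$$\mathrm{Cost}(\pi)=\sum_{x\in D}\mu(x)\,c(A_x).$$

**Scope.** We assume that every order meets the accuracy target. This holds if confident answers are correct, as in the reduction of [1]. It also holds if the documents on which some task is confidently wrong fit within the error budget. The weights allow prompt lengths to vary between documents only by scaling. Cached prefixes do not expire while a document is processed.

The implementation in [1] uses two models and one document order. Under the assumptions above, our algorithm covers that case. Our lower bounds do not, since they need many views or many models.

**Problem Statement.** The input lists the trie, the sets, and the rational prices and weights. Let $n$ be its length. For fixed rational $\Lambda\ge1$ and a ratio $\rho$, let $E(\Lambda,\rho)$ be the infimum of all $s$ such that some algorithm finds a cascade of cost at most $\rho\cdot\mathrm{OPT}$ in time $O(n^s)$. The algorithm may be randomized with success probability $2/3$, and the hidden constant may depend on $\Lambda$ and $\rho$.

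### 2.2 Overview of Our Results

**Theorem 1.** *Fix $h\ge1$ and $0<\bar\varepsilon<\rho_{h+1}-\rho_h$. There are constants $c_0,C_0>0$, depending only on $h$ and $\bar\varepsilon$, such that the following hold in the model of Section 2.1 for all $0<\varepsilon\le\bar\varepsilon$.*

*(a) For every $\Lambda\ge1$, a deterministic algorithm gives*

$$E(\Lambda,\rho_h+\varepsilon)\le C_0\left(1+\Big(\frac{\Lambda-1}{\varepsilon}\Big)^{1/h}\right).$$

*(b) Assume randomized Gap-ETH. Suppose that either $h=1$ and $(\Lambda-1)/\varepsilon\ge C_0$, or $h\ge2$ and $\Lambda$ is sufficiently large in terms of $h,\bar\varepsilon,\varepsilon$. Then*

$$E(\Lambda,\rho_h+\varepsilon)\ge c_0\Big(\frac{\Lambda-1}{\varepsilon}\Big)^{1/h}.$$

*This holds even for equal weights and tasks whose confident answers are always correct.*

**Corollary 2.** *In the same model, fix $\Lambda>1$. Every constant ratio above 4 is achievable in polynomial time. Under randomized Gap-ETH, ratio 4 is not.*

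*Proof.* Use Theorem 1 with $h=1$ and $\bar\varepsilon=2$. A polynomial-time 4-approximation would keep $E(\Lambda,4+\varepsilon)$ bounded as $\varepsilon\to0$, contradicting part (b). ∎

Both parts of the theorem use a reformulation of the discount. Write $L=\Lambda-1$. Let $T[A]$ be the union of the root paths of the tasks in $A$, and write $v\prec i$ if $v$ is a proper ancestor of $i$.

**Lemma 3.** *There are node prices $p\ge0$, zero at the root, such that $c(A)=\sum_{v\in T[A]}p(v)$ and*

$$\sum_{v\prec i}p(v)\le L\,p(i)\qquad\text{for every task } i.\tag{1}$$

*Conversely, if $\Lambda>1$, all such prices satisfying (1) arise from some $\ell\ge0$.*

*Proof.* A node used by $r\ge1$ tasks costs $(1-1/\Lambda)\ell(v)+r\ell(v)/\Lambda$. So set $p(v)=(1-1/\Lambda)\ell(v)$ at inner nodes and $p(i)=\ell(i)+\sum_{v\prec i}\ell(v)/\Lambda$ at leaves. These prices satisfy (1).

For the converse, set $\ell(v)=\Lambda p(v)/L$ at inner nodes and $\ell(i)=p(i)-\sum_{v\prec i}p(v)/L$ at leaves. ∎

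## 3 Hardness of Cascade Assembly

We start from set systems that are hard to cover (Section 3.1). We combine them into gadgets in which an efficient batch is hard to find (Section 3.2), and turn a gadget into a cascade instance (Section 3.3).

The main difficulty is to satisfy (1) while keeping the set systems hard. In Section 3.4 we add a small amount of an $h$-layer gadget to an $(h-1)$-layer gadget. The latter supplies ratio $\rho_h$, and its leaf prices pay for rereading the former's prefixes.

### 3.1 Hard Set Systems

We use the standard sparse form of randomized Gap-ETH (see [6]). Consider 3-CNF formulas with $m$ clauses, in which each variable occurs at most a suitable constant number of times. The hypothesis gives constants $\sigma,\tau>0$ such that no randomized $O(2^{\sigma m})$-time algorithm distinguishes satisfiable formulas (YES) from those in which every assignment violates a $\tau$ fraction of the clauses (NO).

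A set system is *$k$-coverable* if $k$ of its sets cover its universe. It is *$(k,\eta)$-spread* if, for every $s$, any $s$ of its sets cover at most a fraction $1-e^{-s/k}+\eta$.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $C_\eta\ge2$ with the following property. For each fixed integer $k\ge C_\eta$, a randomized reduction running in time $O(2^{C_\eta m/k})$ maps a formula to a system of at least $k$ sets. With high probability, the system is $k$-coverable in the YES case and $(k,\eta)$-spread in the NO case.*

This follows from work of Manurangsi [6] and Feige [7]. Appendix A gives the derivation.

Write $\mathrm{fr}(W)$ for the fraction of its universe that a set $W$ occupies.

**Lemma 5.** *Suppose any $s$ sets of a system cover at most a fraction $\varphi(s/k)$, where $\varphi$ is concave and nondecreasing. Let $(S_u)$ be a list of its sets, with repetitions allowed, and let $W_u\subseteq\Omega$. Then*

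$$\mathrm{fr}\Big(\bigcup_u S_u\times W_u\Big)\le\varphi\Big(\frac1k\sum_u\mathrm{fr}(W_u)\Big).$$

*Proof.* Over a point $\omega\in\Omega$, the covered fraction is at most $\varphi(|\{u:\omega\in W_u\}|/k)$. Average over $\omega$ and apply Jensen's inequality. ∎

### 3.2 Building Gadgets

A *gadget* $G$ of height $b$ consists of:

- a rooted tree with levels $0,\dots,b$ and all leaves at level $b$;
- a finite universe $\Omega$, with a subset of $\Omega$ at each leaf;
- rational coefficients $a_0,\dots,a_b\ge0$, with $a_b>0$.

A node at level $j$ has price $a_j2^{-j}$. The price of a set of leaves is the total price of the nodes on their root paths, including the gadget's root. Define

$$\mathrm{val}(G)=\sum_{j\le b}a_j,\qquad \mathrm{load}(G)=\frac1{a_b}\sum_{j<b}a_j2^{b-j}.$$

The load is the price of a leaf's proper ancestors divided by the leaf's own price. This is the quantity that (1) restricts.

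A gadget is *coverable* if it has a complete binary subtree of height $b$ whose leaves cover $\Omega$. Those leaves have price $\mathrm{val}(G)$. A gadget is *sound* if every set of leaves covers a fraction of $\Omega$ no larger than its price.

The *trivial* gadget has height 0, coefficient $a_0=1$, and one leaf covering a one-point universe. It is both coverable and sound. We use two operations to build others.

**Lifting.** Take a gadget $G$, a system of at least $k=2^\kappa\ge2$ sets on a universe $U$, and rationals $\alpha\ge0$, $\beta>0$. Start with a complete binary tree on levels $0,\dots,\kappa-1$. Below each of its $k/2$ bottom nodes, attach one copy of $G$ for each set $S$ of the system. In a copy for $S$, replace each leaf set $W$ by $S\times W\subseteq U\times\Omega$.

The new coefficients are $\alpha$ at level 0, $\beta a_j$ at level $\kappa+j$, and zero elsewhere. The new value is $\alpha+\beta\,\mathrm{val}(G)$.

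- If $G$ is coverable and the system is $k$-coverable, the lift is coverable. Assign the $k$ covering sets in pairs to the bottom nodes, and use the covering subtree in each of those copies.
- If $G$ is sound and any $s$ sets cover at most a fraction $\alpha+\beta s/k$, the lift is sound. Suppose a nonempty leaf set covers $W_u\subseteq\Omega$ in copy $u$. By Lemma 5, it covers at most $\alpha+(\beta/k)\sum_u\mathrm{fr}(W_u)$ overall. Soundness of $G$ bounds this by the price of the leaf set.

*Padding by $k$* means lifting with the system of $k$ singletons and $(\alpha,\beta)=(0,1)$. It adds $\log_2k$ free levels at the top. It preserves the value, coverability, and soundness.

**Mixing.** Take gadgets $G^-,G^+$ of equal height and a rational $\delta\in(0,1]$ with denominator $r$. The level-$j$ nodes of their *$\delta$-mixture* are the pairs of level-$j$ nodes, and parents are taken coordinatewise. The universe is $\Omega^-\times\Omega^+\times[r]$.

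A pair of leaves with sets $W^-,W^+$ covers $(\omega^-,\omega^+,t)$ if either $t>\delta r$ and $\omega^-\in W^-$, or $t\le\delta r$ and $\omega^+\in W^+$. The coefficients are $(1-\delta)a_j^-+\delta a_j^+$.

- If both gadgets are coverable, so is the mixture. Pair their covering binary subtrees by an isomorphism.
- If both are sound, so is the mixture. The coverage of a leaf set is the $(1-\delta,\delta)$-weighted average of the coverages of its two projections. At each level, a projection uses no more nodes than the leaf set does.

**Lemma 6.** *Given a system of at least $k=2^\kappa\ge2$ sets, $\eta>0$, and $i\ge0$, a sequence of $i$ lifts produces a gadget $G_i$ of height $i\kappa$, value at most $q_i+3i\eta$, and leaf coefficient at least $e^{-i}$. It is coverable if the system is $k$-coverable, and sound if the system is $(k,\eta)$-spread.*

*Proof.* Let $G_0$ be trivial. For $i\ge1$, the tangent to $1-e^{-y}$ at $q_{i-1}$ gives

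$$1-e^{-y}\le\alpha^*+\beta^*y,\qquad \beta^*=e^{-q_{i-1}}\ge 1/e,\qquad \alpha^*=q_i-\beta^*q_{i-1}\ge0.$$

Lift $G_{i-1}$ using rationals $\alpha\in[\alpha^*+\eta,\alpha^*+2\eta]$ and $\beta\in[\beta^*,\min\{1,\beta^*+\eta\}]$. A spread system satisfies the linear bound needed for soundness. The leaf coefficient is multiplied by $\beta\ge1/e$. By induction, the value is at most

$$\alpha^*+2\eta+(\beta^*+\eta)q_{i-1}+3(i-1)\eta\le q_i+3i\eta.\qquad∎$$

### 3.3 From Gadgets to Cascades

Let $H_J=\sum_{j\le J}1/j$.

**Lemma 7.** *From a gadget $G$ with $\mathrm{load}(G)<L$, a set system $\mathcal S$, and positive integers $k,J$, one can build a cascade instance with cache parameter $\Lambda$ such that:*

1. *if $G$ is coverable and $\mathcal S$ is $k$-coverable, then $\mathrm{OPT}\le\mathrm{val}(G)H_J$;*
2. *if $G$ is sound and $\mathcal S$ is $(k,\frac1{4J})$-spread, then $\mathrm{OPT}\ge4H_J-17$.*

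*Proof.* Let $U$ be the universe of $\mathcal S$. The documents form $J$ groups. Group $j$ is a copy of $U\times\Omega$, with total weight $j^{-2}$ spread uniformly.

For each $j$ and each $S\in\mathcal S$, attach a copy of $G$ below the trie's root, with prices divided by $k$. In this copy, a leaf with set $W$ resolves $S\times W$ in group $j$. Attach the oracle directly to the root, with price $2J+1$. Condition (1) holds, so Lemma 3 gives a valid instance.

In case 1, each group can be resolved at price $\mathrm{val}(G)$. Resolving the groups in order costs at most $\sum_j j^{-2}\cdot j\,\mathrm{val}(G)$.

In case 2, fix a cascade. Let $R(t)$ be the weight left unresolved by its longest prefix of price at most $t$. The cascade costs $\int_0^\infty R(t)\,dt$.

Fix $g\in[J]$ and $t\le2g$. The prefix does not contain the oracle. If it spends $y_j$ on the copies for group $j$, then $\sum_jy_j\le2g$. Soundness, Lemma 5, and $\sum_j j^{-2}<2$ give

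$$R(t)\ge\sum_{j\le J}j^{-2}e^{-y_j}-\frac1{2J}.$$

Tangent bounds for the exponential give

$$j^{-2}e^{-y_j}\ge\begin{cases}g^{-2}\big(1+2\ln(g/j)-y_j\big)&\text{if } j\le g,\\ j^{-2}-g^{-2}y_j&\text{if } j>g.\end{cases}$$

Comparison with integrals gives

$$\sum_{j\le g}\ln(g/j)\ge g-1-\ln g,\qquad \sum_{g<j\le J}j^{-2}\ge\frac1g-\frac1{g^2}-\frac1J.$$

Combining these inequalities,

$$R(t)\ge\frac2g-\frac{3+2\ln g}{g^2}-\frac3{2J}.$$

Integrate over $t\in(2g-2,2g]$ and sum over $g\le J$. Since $\sum_{g\ge1}(3+2\ln g)/g^2<7$, the cost is at least $4H_J-14-3$. ∎

**Realizing the Instance.** To equalize the weights, replicate each document of group $j$ exactly $(J!/j)^2$ times. Scale the prices $\ell$ to integer token counts. Give each inner node of positive price its own document chunk, and each leaf its own operation. A task reads the chunks on its path. It returns the oracle's label with confidence 1 on its set, and has confidence 0 elsewhere. One proxy model suffices.

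### 3.4 Proof of Theorem 1(b)

**Choosing the Mixture.** Put $\rho=\rho_h+\varepsilon$ and $\bar\rho=\rho_h+\bar\varepsilon$. Since $\bar\rho<4/q_h$, we can fix $\eta\in(0,1)$ with

$$q_h+3h\eta<4/\bar\rho<1.$$

This $\eta$ depends only on $h$ and $\bar\varepsilon$, which is what will make $c_0$ independent of $\varepsilon$.

The number $\delta_0=(\varepsilon/\bar\varepsilon)(\bar\rho/\rho)\le1$ satisfies $(1-\delta_0)q_{h-1}+4\delta_0/\bar\rho=4/\rho$. Also $\bar\rho/\rho<q_{h-1}/q_h\le e/(e-1)<2$. Choose a rational $\delta$ with

$$\delta_0\le\delta\le\min\{1,2\varepsilon/\bar\varepsilon\}.$$

Then choose $\eta'\in(0,1)$ so small that $q_{h-1}+3(h-1)\eta'\le1$ and

$$a:=(1-\delta)\big(q_{h-1}+3(h-1)\eta'\big)+\delta(q_h+3h\eta)<4/\rho.$$

Fix $J$ with $\rho aH_J<4H_J-17$.

Let $k$ be the largest power of two with $\delta k^h\le L/3^{h+1}$. Then

$$k\ge\frac12\left(\frac{\bar\varepsilon}{2\cdot3^{h+1}}\cdot\frac L\varepsilon\right)^{1/h}.\tag{2}$$

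By the hypotheses of part (b), we may assume that $k$ exceeds any required constant depending on $h$ and $\bar\varepsilon$.

Let $B\ge C_{\eta'}$ be a power of two chosen independently of $\Lambda$, and put $k'=Bk$. If $h\ge2$, we take $\Lambda$ large enough that $k\ge2B^{h-1}/\delta$. This gives

$$(k')^{h-1}\le\delta k^h/2.\tag{3}$$

For $h=1$, no such condition is needed.

**The Reduction.** Given a formula, apply Lemma 4 three times, with parameters $(k,\eta)$, $(k',\eta')$, and $(k'',\frac1{4J})$, where $k''=\lceil C_{1/(4J)}\rceil k$.

Let $G^+$ be the gadget $G_h$ of Lemma 6 for the first system. Let $G^-$ be the gadget $G_{h-1}$ for the second system, padded by $k^h/(k')^{h-1}$. Both have height $b=h\log_2k$. Let $G$ be their $\delta$-mixture.

Then $\mathrm{val}(G)\le a$. With high probability, $G$ is coverable in the YES case and sound in the NO case.

**Checking the Load.** Both constituent gadgets have value at most 1 and leaf coefficient at least $e^{-h}$. The contribution of $G^+$ to $\sum_{j<b}a_j2^{b-j}$ is therefore at most $\delta k^h$.

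The contribution of $G^-$ is zero if $h=1$. If $h\ge2$, it is at most $(k')^{h-1}$, because the padded levels are free. By (3), in either case

$$\mathrm{load}(G)\le2e^h\delta k^h<L.$$

Apply Lemma 7 to $G$ and the third system, with parameters $k''$ and $J$. By the choice of $J$, a $\rho$-approximation for this instance distinguishes YES from NO.

**Running Time.** Lifting, mixing, and Lemma 7 multiply numbers of nodes and universe sizes, up to factors independent of $m$. We used the first system $h$ times, and its size is $O(2^{C_\eta m/k})$. We used the other two systems $h$ times in total, and each has size $O(2^{m/k})$.

The instance can therefore be written in time $O(2^{C'm/k})$, where $C'$ depends only on $h$ and $\bar\varepsilon$. We may assume $k\ge C'/\sigma$. If $E(\Lambda,\rho)<\sigma k/C'$, we could distinguish the two cases in randomized time $O(2^{\sigma m})$. Hence $E(\Lambda,\rho)\ge\sigma k/C'$, and (2) completes the proof. ∎

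For $h=1$, the only inner nodes with positive price are the gadget roots, and their prices are equal. They can be interpreted as different proxy models reading the same full document. Thus the first step and Corollary 2 also hold in the cost model of [1] without document restructuring, provided the number of models is part of the input.

## 4 Assembling a Cascade

For a set $R$ of unresolved documents, define the *rate* of a batch $A$ of tasks by

$$\mathrm{rate}_R(A)=\frac{c(A)}{\mu\big(R\cap\bigcup_{i\in A}S_i\big)}.$$

The rate is infinite if the denominator is zero.

Fix integers $h,w\ge1$. A *piece* is a union of at most $w$ downward paths in $T$ starting at one node, its *top*. A single node is allowed. The price of a piece is the sum of $p$ over its nodes other than the top.

The *piece forest* $F$ has a node for every sequence $(P_1,\dots,P_j)$ of pieces, $1\le j\le h$, in which $P_1$ has the trie's root as its top and each later top lies in the preceding piece. A node's parent is obtained by deleting its last piece. Each node has the price of its last piece and covers the documents resolved by the tasks in that piece. The forest has $n^{O(hw)}$ nodes.

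**Algorithm 1: Layered Cascade Assembly**

1. Build $F$. Set $R\leftarrow D$ and start with the empty cascade.
2. Use Lemma 11 below to find an ancestor-closed set $X\subseteq F$ with low price per unit of weight covered in $R$.
3. Append the unused tasks in the pieces of $X$, in any order. Remove the documents they resolve from $R$.
4. Repeat from step 2 until $R$ is empty.

**Theorem 8.** *In the model of Section 2.1, Algorithm 1 is deterministic, runs in time $n^{O(hw)}$, and has approximation ratio at most $\rho_h(1+L/w^h)$.*

Taking $w=\max\{1,\lceil(\rho_hL/\varepsilon)^{1/h}\rceil\}$ gives Theorem 1(a). We prove Theorem 8 in four steps.

### 4.1 Bounding the Batch Size

**Lemma 9.** *For every batch $A$ of finite rate and every integer $K\ge1$, some $A'\subseteq A$ with $|A'|\le K$ satisfies $\mathrm{rate}_R(A')\le(1+L/K)\,\mathrm{rate}_R(A)$.*

*Proof.* List $A$ as $i_1,i_2,\dots$ in depth-first order. Let $o_j$ be the price of the common ancestors of $i_j$ and $i_{j+1}$. By (1),

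$$\sum_jo_j\le L\sum_jp(i_j)\le L\,c(A).$$

Cut the list after every position in one residue class modulo $K$. The tasks below any node are consecutive, so a cut after position $j$ adds exactly $o_j$ to the total price of the parts. For the best residue class, the total price is at most $(1+L/K)c(A)$.

The weights covered by the parts sum to at least the weight covered by $A$. Some part therefore has the claimed rate. ∎

### 4.2 Splitting a Batch into Layers

**Lemma 10.** *Every batch $A$ with $1\le|A|\le w^h$ is represented by an ancestor-closed subset of $F$ with the same coverage and price $c(A)$. Conversely, the tasks in any ancestor-closed $X\subseteq F$ cover the same documents as $X$ and cost at most its price.*

*Proof.* We decompose any rooted subtree with at most $w^h$ leaves into $h$ layers of edge-disjoint pieces, by induction on $h$. For $h=1$, the tree is one piece.

For $h>1$, let $P$ consist of the tree's root and all nodes with more than $w^{h-1}$ leaves below them. This set is ancestor-closed. Its bottom nodes have disjoint sets of descendant leaves, so there are at most $w$ of them, and $P$ is a piece.

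For each edge $(u,v)$ leaving $P$, the edge together with the subtree below $v$ is a tree rooted at $u$ with at most $w^{h-1}$ leaves. Decompose it inductively and place its pieces below $P$. Applied to $T[A]$, this procedure charges every non-root node exactly once.

Conversely, the pieces of $X$ form a subtree containing the trie's root. Every non-root node of that subtree is a non-top node of some piece, so its price is included in the price of $X$. ∎

### 4.3 Selecting a Batch

We use the tree rounding of Garg, Konjevod, and Ravi [8], keeping track of its constant.

**Lemma 11.** *Consider a forest with at most $h$ levels. Each node $v$ has a price $p_v\ge0$ and a set $S_v\subseteq R$, and some set is nonempty. In deterministic polynomial time, one can find an ancestor-closed set whose ratio of price to covered weight is at most $1/q_{h-1}$ times the minimum.*

*Proof.* Minimize $\sum_vp_vz_v$ subject to

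$$\begin{aligned}
&\textstyle\sum_{\text{roots }r}\sum_{x\in R}\mu(x)\,y_{r,x}=1,\\
&0\le y_{v,x}\le z_v&&\text{for all } v,x,\\
&z_u\le z_v&&\text{if $u$ is a child of $v$},\\
&y_{v,x}\le\textstyle\sum_{u\text{ child of }v}y_{u,x}&&\text{if }x\notin S_v.
\end{aligned}$$

An ancestor-closed set covering weight $g>0$ gives a feasible solution. Set $z_v=1/g$ on its nodes. For each covered $x$, set $y_{v,x}=1/g$ along one of its paths from a root to a node covering $x$. Hence the LP value is at most the minimum ratio.

Take an optimal solution. By averaging, some tree of the forest, with root $r$, has $\sum_x\mu(x)y_{r,x}>0$ and ratio $\sum_vp_vz_v/\sum_x\mu(x)y_{r,x}$ at most the LP value. Restrict to that tree and delete the nodes with $z_v=0$.

Give each non-root node $u$, with parent $v$, an independent coin with success probability $z_u/z_v$. Keep a node if all coins on its root path succeed. The expected price is $\sum_vp_vz_v/z_r$.

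Suppose the subtree of $v$ has at most $j+1$ levels. We claim that, given that $v$ is kept, the kept nodes of this subtree cover $x$ with probability at least $q_jy_{v,x}/z_v$. This is immediate if $x\in S_v$. It also holds if $v$ is a leaf and $x\notin S_v$, since then $y_{v,x}=0$. Otherwise, by induction, the probability is at least

$$1-\prod_{u\text{ child of }v}\Big(1-q_{j-1}\frac{y_{u,x}}{z_v}\Big)\ \ge\ 1-e^{-q_{j-1}y_{v,x}/z_v}\ \ge\ q_j\frac{y_{v,x}}{z_v}.$$

The last step uses concavity and $y_{v,x}/z_v\in[0,1]$. Applying the claim at $r$ shows that expected price divided by expected covered weight is at most the LP value divided by $q_{h-1}$.

Finally, fix the coins one at a time. Both expectations can be computed by recursion on the tree. Each is the same convex combination of its two conditional values. So one outcome has positive expected coverage and does not increase the ratio, and we choose that outcome. ∎

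### 4.4 Proof of Theorem 8

By Lemmas 9–11 with $K=w^h$, every iteration finds a batch whose rate is within a factor $\theta=(1+L/w^h)/q_{h-1}$ of the best rate. The remaining argument is from [2, 4], and we include it for completeness.

Let $A(u)$ be the shortest prefix of an optimal cascade that leaves weight at most $u$ unresolved. Then $c(A(u))$ is nonincreasing in $u$, and

$$\mathrm{OPT}=\int_0^{\mu(D)}c(A(u))\,du.$$

Let $r_j$ be the unresolved weight before our $j$th batch $B_j$. The batch $A(r_j/2)$ resolves at least half of this weight. Therefore

$$r_j\,c(B_j)\le2\theta\,(r_j-r_{j+1})\,c(A(r_j/2)).$$

Since $c$ is monotone and subadditive, our cascade costs at most

$$\sum_jr_j\,c(B_j)\le2\theta\int_0^{\mu(D)}c(A(u/2))\,du\le4\theta\,\mathrm{OPT}.$$

There are at most $|D|$ iterations, and each takes time polynomial in $n$ and $|F|$. ∎

## 5 Related Work

We discuss cascade optimization, min-sum covering, and covering on trees.

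**Cascades and Prefix Caching.** Task cascades and their cache-aware cost model come from [1]. Recent work examines the useful depth of model cascades [17] and the joint choice of thresholds [18]. He [16] studies how to order prompt fragments to maximize prefix sharing. We take the prompts as given and order the calls.

**Min-Sum Covering.** Feige, Lovász, and Tetali [2] established the threshold 4 for Min-Sum Set Cover, and Munagala et al. [3] extended the guarantee to unequal costs. Happach, Hellerstein, and Lidbetter [4] showed that $\theta$-approximate batch selection gives ratio $4\theta$ for subadditive costs. For out-forest precedence constraints, Szyfelbein [5] gives a logarithmic approximation and nearly logarithmic hardness. Lemma 3 identifies the instances that a given discount permits. The inverse-square weights in Lemma 7 follow the multiscale lower bounds of [2, 12].

**Covering on Trees.** Several of our ingredients adapt known ideas.

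- Tree rounding is due to [8], and deterministic versions appear in [9].
- Lemma 9 adapts tour partitioning [13].
- Trading height for approximation goes back to Zelikovsky [14]. Belgi and Nutov [15] determine time exponents for polylogarithmic approximation of directed Steiner tree. They also study depth-$h$ tree expansions of size $n^{\Theta(hk^{1/h})}$ for $k$ terminals, the same form as our piece forest.
- Recursive composition on trees was used for hardness by Halperin and Krauthgamer [10]. Krishnaswamy and Sviridenko [11] composed coverage instances for multi-level facility location, and our lifting operation follows this approach.

What we add is the matching dependence of the time exponent on the discount and the target ratio. The mixing construction is what makes the lower bound uniform in $\varepsilon$ and lets it apply at any fixed nonzero discount on the first step.

## 6 Conclusion

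With fixed thresholds, order-independent accuracy, and proportional prompt lengths, the cache discount controls how much search is needed to order a task cascade. Under Gap-ETH and in the ranges of Theorem 1, the best time exponent for ratio $\rho_h+\varepsilon$ is $\Theta(((\Lambda-1)/\varepsilon)^{1/h})$.

We have not determined the exponent exactly at the breakpoints $\rho_h$ with $h\ge2$. There, Theorem 1 places it between $\omega(\Lambda^{1/h})$ and $O(\Lambda^{1/(h-1)})$. Our algorithm also does not address pools in which the order determines whether the accuracy target is met.

## References

[1] S. Shankar, S. Zeighami, A. G. Parameswaran. Task cascades for efficient unstructured data processing. *Proc. ACM Manag. Data* 4(1), 2026. arXiv:2601.05536.

[2] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[3] K. Munagala, S. Babu, R. Motwani, J. Widom. The pipelined set cover problem. *ICDT*, 2005.

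[4] F. Happach, L. Hellerstein, T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954.

[5] M. Szyfelbein. Min-sum set cover on parallel machines. arXiv:2604.11388.

[6] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). *SODA*, 2020. arXiv:1910.11850.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[8] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.

[9] M. Charikar, C. Chekuri, A. Goel, S. Guha. Rounding via trees: Deterministic approximation algorithms for group Steiner trees and $k$-median. *STOC*, 1998.

[10] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[11] R. Krishnaswamy, M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. *SODA*, 2012.

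[12] N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. arXiv:2007.09172.

[13] M. Haimovich, A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.*, 1985.

[14] A. Zelikovsky. A series of approximation algorithms for the acyclic directed Steiner tree problem. *Algorithmica*, 1997.

[15] A. Belgi, Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515.

[16] R. He. Prefix sharing is a sorting problem. arXiv:2609.13692.

[17] D. Bouchard. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350.

[18] Y. He, T. Zhong, H. Chen, X. Zhang, M. Yang, W. Wang. CascadeFilter: Cost-efficient semantic filtering with joint threshold selection. arXiv:2611.08367.

## Appendix A: Proof of Lemma 4

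**The Label Cover Reduction.** A Label Cover instance is a bipartite graph with an alphabet at each vertex. Each edge $(u,v)$ carries a projection $\pi_{uv}$ from the alphabet of its left end $u$ to that of its right end $v$. We use the reduction that proves Theorem 9 of [6]. Its properties are listed in Section 2.1 of that paper.

*For all $t\ge2$ and $\nu>0$ there is a constant $C$ such that, for every sufficiently large fixed $k$, a randomized $O(2^{Cm/k})$-time reduction maps a formula as in Section 3.1 to a biregular Label Cover instance with $k$ left vertices and right degree $t$. With high probability:*

- *in the YES case, some labeling satisfies every projection;*
- *in the NO case, under every left labeling, fewer than a $\nu$ fraction of the right vertices have two distinct neighbors whose labels project to the same value.*

**The Set System.** Put $Y=\ln(1/\eta)$. Choose a power of two $t\ge2$ such that $(1-1/t)^{ty}\ge e^{-y}-\eta/3$ for all $y\in[0,Y]$. Choose an integer $M\ge3tY/\eta$, and put $\nu=\eta/(3M^2)$.

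Run the reduction. Let $V$ be the set of right vertices, and embed their alphabets in one set $\Sigma$. Let $\mathcal H$ be an $M$-wise independent family of uniformly distributed functions $\Sigma\to[t]$. Polynomials of degree less than $M$ over a field of characteristic two give such a family of size at most $(2t|\Sigma|)^M$.

We use Feige's partition construction [7] on the universe $V\times\mathcal H$. For each left vertex $u$ and label $a$, define

$$S_{u,a}=\{(v,f): u\text{ is the $j$th neighbor of $v$ and } f(\pi_{uv}(a))=j\text{, for some } j\}.$$

The construction takes time $O(2^{C_\eta m/k})$ for a constant $C_\eta$ independent of $k$. Enlarge $C_\eta$ so that every $k\ge C_\eta$ is large enough for the reduction.

**The YES Case.** Choose the $k$ sets of a satisfying labeling. If $v$ has label $b$, then $(v,f)$ is covered by the set of the $f(b)$th neighbor of $v$.

**The NO Case.** Choose any $s$ sets and put $y=s/k$. If $y>Y$, the required bound exceeds 1, so assume $y\le Y$.

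The chosen sets give each left vertex a list of labels. Let $m_v$ be the total length of the lists at the neighbors of $v$. By biregularity, the average of $m_v$ is $ty$. At most a fraction $tY/M\le\eta/3$ of the right vertices have $m_v>M$.

Call $v$ *clashing* if $m_v\le M$ and two distinct neighbors have listed labels with equal projections. Label the left vertices independently and uniformly from their lists, and arbitrarily when a list is empty. Each clashing vertex sees two equal projections with probability at least $1/M^2$. Hence at most a fraction $\nu M^2=\eta/3$ of the right vertices clash.

At any remaining $v$, at most $m_v\le M$ distinct labels are projected, and each comes from only one neighbor. By $M$-wise independence, at least a fraction $(1-1/t)^{m_v}$ of the pairs $(v,f)$ are uncovered. By Jensen's inequality, the overall uncovered fraction is at least

$$(1-1/t)^{ty}-2\eta/3\ \ge\ e^{-y}-\eta.$$

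The system is therefore $(k,\eta)$-spread. ∎
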